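# Complexity of derivative-free methods for variational inequality problems that are strongly monotone along the D-gap direction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study variational inequality problems whose map is Lipschitz on $\mathbb R^n$ with modulus $L$, possibly nonsmooth and nonmonotone, and strongly monotone with modulus $\mu$ along the search direction of the D-gap function. Let $\kappa=L/\mu$, and let the two D-gap parameters be fixed multiples of $L$. We give a randomized derivative-free descent method that, with probability at least $2/3$, reduces the square root of the D-gap function by a factor $\epsilon$ in $O(\kappa^{5/3}\log(1/\epsilon))$ evaluations of the map. For large $\kappa$, small $\epsilon$ and high dimension, this is optimal among randomized derivative-free methods. In the same regime every deterministic derivative-free method needs $\kappa^{2-o(1)}\log(1/\epsilon)$ evaluations, and $O(\kappa^2\log(1/\epsilon))$ suffice.

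**Key words.** variational inequality problem, D-gap function, derivative-free method, oracle complexity, randomization.

**AMS subject classifications.** 65K15, 90C33, 90C60

## 1 Introduction

Let $P\subseteq\mathbb R^n$ be nonempty, closed and convex, and let $F:\mathbb R^n\to\mathbb R^n$ be Lipschitz with modulus $L$. The variational inequality problem $VI(F,P)$ asks for a point $x\in P$ with
$$F(x)^T(y-x)\ge0\quad\text{for all }y\in P.\tag{1.1}$$
For $c>0$, let $y_c(x)$ be the projection of $x-c^{-1}F(x)$ onto $P$. Given $0<a<b$, the D-gap function of [14, 18] is
$$\theta_{ab}=\theta_a-\theta_b,\qquad \theta_c(x)=F(x)^T(x-y_c(x))-\tfrac c2\|x-y_c(x)\|^2.\tag{1.2}$$
It is nonnegative on $\mathbb R^n$ and vanishes exactly at the solutions of (1.1); see [6] for background.

Li and Ng [11] showed that $\theta_{ab}$ remains useful when $F$ is neither smooth nor monotone. They assumed that $F$ is coercive and that its generalized Jacobians are uniformly positive definite on a certain cone containing
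$$w(x):=y_a(x)-y_b(x).$$
From this they obtained an error bound and a convergent derivative-free descent method. Their linear rate requires a smooth and strongly monotone map. Li, Meng and Yang [12] later obtained error bounds and linear convergence in the nonsmooth case. In place of the cone condition they used the weaker requirement
$$w(x)^T\nabla F(x)\,w(x)\ge\mu\|w(x)\|^2\quad\text{wherever }F\text{ is differentiable},\tag{1.3}$$
which restricts the Jacobian in only one direction at each point.

**Example 1.1** *If $P=\mathbb R^n$, then $\theta_{ab}=\frac{b-a}{2ab}\|F\|^2$ and $w=-\frac{b-a}{ab}F$. For any $a$ and $b$, condition (1.3) becomes*
$$F(x)^T\nabla F(x)F(x)\ge\mu\|F(x)\|^2.\tag{1.4}$$
*It says that the residual $\|F\|$ decays at rate $\mu$ along the trajectories of $\dot x=-F(x)$.*

These results leave open how fast such problems can be solved. Put $\kappa=L/\mu$. For strongly monotone maps the optimal number of evaluations of $F$ is of order $\kappa\log(1/\epsilon)$, and the extragradient method attains it [16, 20]. Plain descent on $\theta_{ab}$ gives $\kappa^2\log(1/\epsilon)$. One may ask whether descent can be accelerated under (1.3) alone.

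We show that the answer depends on whether randomization is allowed. Let $a/L$ and $b/L$ be fixed, let $\kappa$ be large and $\epsilon$ small, and leave the dimension unrestricted. Under (1.3), the worst-case number of evaluations needed to reduce $\sqrt{\theta_{ab}}$ by the factor $\epsilon$ is
$$\Theta\big(\kappa^{5/3}\log(1/\epsilon)\big)\ \text{ for randomized methods},\qquad \kappa^{2-o(1)}\log(1/\epsilon)\ \text{ for deterministic methods}.$$
The upper bounds (Theorem 4.1) hold for every $P$. They therefore cover the globally Lipschitz problems that satisfy the cone condition of [11] for (1.2). The lower bounds (Theorems 5.1 and 6.1) hold already for $P=\mathbb R^n$. They apply to all methods that access $F$ through its values, whether or not they use a merit function.

Our method applies a known randomized Runge–Kutta step [4, 10], also used in sampling [15], to a variant of the descent direction of [18]. The advantage of randomization in quadrature and in initial value problems is classical [1, 7]. The lower bounds for those problems do not apply here, because a method for (1.1) need not follow a trajectory and can observe the merit function anywhere. Most of our work goes into overcoming these two difficulties.

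We use resisting oracles and random rotations in the manner of [2, 13, 17]. A related limit on acceleration, under the Polyak–Łojasiewicz inequality, is proved in [19]. Separations between deterministic and randomized methods are known in nonsmooth nonconvex minimization [5, 8, 9]. The subgradient oracle there is discontinuous, whereas our oracle $F$ is Lipschitz.

## 2 Preliminaries

Vector norms are Euclidean, and $d(x,S)$ is the distance from $x$ to $S$. We write $s_+=\max\{s,0\}$ and $\operatorname{sat}(s)=\min\{s_+,1\}$.

For a locally Lipschitz map $G$, the Clarke generalized Jacobian $\partial^cG(x)$ is the convex hull of the limits of $\nabla G(x_i)$ as $x_i\to x$. The points $x_i$ may be required to avoid any given null set [3], [11, Section 2]. Since $w$ is continuous, it suffices to verify (1.3) almost everywhere.

**Definition 2.1** *Given $P$, $0<a<b$ and $0<\mu\le L$, let $\mathcal F(L,\mu)$ be the set of maps that are Lipschitz on $\mathbb R^n$ with modulus $L$ and satisfy (1.3). Given a starting point $x_0$, we call $x$ an $\epsilon$-solution if $\sqrt{\theta_{ab}(x)}\le\epsilon\sqrt{\theta_{ab}(x_0)}$.*

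**Remark 2.1** By [11, Lemma 4.4], $w(x)$ belongs to the cone that defines the constant $\mu_{ab}$ of [11, (4.24)]. Hence $\mu_{ab}\ge\mu$ implies (1.3).

**Definition 2.2** *A deterministic derivative-free method knows all the data except $F$. It queries $F$ at successive points, each a measurable function of the earlier answers, and then outputs a point. Only evaluations of $F$ are counted. A randomized method may also use a random seed that is independent of $F$.*

The following facts are in [11, (3.10), (3.18) and (4.20)] and [12, Lemma 3.1].

**Proposition 2.1** *Let $F$ be locally Lipschitz and put $p(x)=y_a(x)-x$. Then $\theta_{ab}$ is locally Lipschitz, and:*

(i) $\frac{b-a}2\|x-y_b(x)\|^2\le\theta_{ab}(x)\le\frac{b-a}2\|p(x)\|^2$;

(ii) $\|x-y_b(x)\|\le\|p(x)\|\le\frac ba\|x-y_b(x)\|$;

(iii) $\nabla\theta_{ab}=-\nabla F^Tw+bw-(b-a)p$ *almost everywhere;*

(iv) $(bw-(b-a)p)^Tw\le0$.

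## 3 D-gap functions and stable pairs

Both the upper and the lower bounds pass through the following notion.

**Definition 3.1** *Let $0<\lambda\le1\le A$. A map $v:\mathbb R^n\to\mathbb R^n$ and a function $r:\mathbb R^n\to[0,\infty)$ form an $(A,\lambda)$-stable pair if both are Lipschitz with modulus $A$, $\|v\|\le Ar$, and*
$$\nabla r^Tv\le-\lambda r\quad\text{almost everywhere}.\tag{3.1}$$

**Lemma 3.1** *Let $(v,r)$ be $(A,\lambda)$-stable, and let $X$ solve $\dot X=v(X)$ with $X(0)=x$. Then, for $0\le s\le t$,*
$$r(X(t))\le\exp(-\lambda t)\,r(x),\tag{3.2}$$
$$\|v(X(t))-v(X(s))\|\le A^2r(x)(t-s),\tag{3.3}$$
$$\|X(t)-X(s)-(t-s)v(X(s))\|\le\tfrac12A^2r(x)(t-s)^2.\tag{3.4}$$

**Proof.** By (3.1) and the continuity of $v$ and $r$, we have $\xi^Tv(z)\le-\lambda r(z)$ for all $z$ and all $\xi\in\partial^cr(z)$. So the upper right derivative of the locally Lipschitz function $r\circ X$ is at most $-\lambda\,r\circ X$. This gives (3.2). It follows that $\|\dot X\|\le Ar(x)$, which gives (3.3). Integrating (3.3) gives (3.4). $\square$

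**Theorem 3.1** (i) *Let $F\in\mathcal F(L,\mu)$, and define*
$$\lambda=\frac{\mu(b-a)}{(L+b)^2},\qquad A=\frac{3b(L+b)}{a(b-a)},\qquad v=w+2\lambda p,\qquad r=\sqrt{\frac{2\theta_{ab}}{b-a}}.\tag{3.5}$$
*Then $(v,r)$ is $(A,\lambda)$-stable.*

(ii) *Conversely, let $(v,r)$ be an $(A,\lambda)$-stable pair on $\mathbb R^n$, and let $L/\mu\ge4A^2/\lambda$. Define $F$ on $P=\mathbb R^n\times\mathbb R$ by*
$$F(x,s)=-\frac L{4A^2}\Big(v(x),\ \sqrt{4A^2r(x)^2-\|v(x)\|^2}\Big).\tag{3.6}$$
*Then $F\in\mathcal F(L,\mu)$, and $\sqrt{\theta_{ab}(x,s)}$ is a positive constant multiple of $r(x)$.*

**Proof.** (i) Since $\mu\le L$, we have $\lambda\le1/4$. By Proposition 2.1(i)–(ii),
$$r\le\|p\|\le\tfrac ba\,r,\qquad\|w\|\le2\|p\|.$$
Hence $\|v\|\le3\|p\|\le Ar$. The map $y_c$ is Lipschitz with modulus $1+L/c$, so $v$ is Lipschitz with modulus $3(1+L/a)\le A$.

Almost everywhere on $\{r>0\}$ we have $\nabla\theta_{ab}=(b-a)r\nabla r$. Proposition 2.1(iii) gives $\|\nabla\theta_{ab}\|\le3(L+b)\|p\|$, so $\|\nabla r\|\le A$ there. As $r$ is continuous, and locally Lipschitz on $\{r>0\}$, it is Lipschitz with modulus $A$.

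Finally, (1.3) and Proposition 2.1(iii)–(iv) yield
$$\begin{aligned}\nabla\theta_{ab}^Tv&\le-\mu\|w\|^2+2\lambda(L+b)\|w\|\|p\|-2\lambda(b-a)\|p\|^2\\&\le\Big(\frac{\lambda^2(L+b)^2}\mu-2\lambda(b-a)\Big)\|p\|^2=-\lambda(b-a)\|p\|^2.\end{aligned}$$
Since $\|p\|\ge r$, this proves (3.1).

(ii) Let $g$ be the square root in (3.6), and put $F_0=-(v,g)$. Since $g\ge\sqrt3Ar$, almost everywhere on $\{r>0\}$ we have
$$\|\nabla g\|\le(4A^3r+A^2r)/g\le3A^2.$$
Thus $F_0$ is Lipschitz with modulus $4A^2$. Moreover $\|F_0\|=2Ar$, so almost everywhere
$$F_0^T\nabla F_0F_0=\tfrac12\big(\nabla\|F_0\|^2\big)^TF_0=-4A^2r\,\nabla r^Tv\ge\lambda\|F_0\|^2.$$
Multiplying $F_0$ by $L/(4A^2)$ and using Example 1.1 completes the proof. $\square$

## 4 A randomized derivative-free descent method

In this section $F\in\mathcal F(L,\mu)$, and $\lambda,A,v,r$ are given by (3.5). One evaluation of $F$ and two projections give both $v(x)$ and $r(x)$.

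A single step along $v$ is guaranteed to decrease $r$ only when the step size is of order $\lambda$. Our method takes longer steps and tests for descent only after many of them. The steps are randomized so that their errors largely cancel.

**Algorithm**

**Step 0:** Let $M=\lceil(48A^2/\lambda)^{2/3}\rceil$ and $h=1/(AM)$. Set $k=0$.

**Step 1:** Set $z_0=x_k$. Draw $U_0,\dots,U_{M-1}$ independently and uniformly from $[0,1]$.

**Step 2:** For $i=0,\dots,M-1$, compute
$$z_{i+1}=z_i+h\,v\big(z_i+U_ih\,v(z_i)\big).$$

**Step 3:** If $\theta_{ab}(z_M)<\theta_{ab}(x_k)$, set $x_{k+1}=z_M$. Otherwise set $x_{k+1}=x_k$. Increase $k$ by one and go to Step 1.

**Theorem 4.1** *Let $F\in\mathcal F(L,\mu)$ and $0<\epsilon\le1/2$.*

(i) *The Algorithm satisfies $\mathbb E\,r(x_k)\le(1-\frac\lambda{4A})^kr(x_0)$. With probability at least $2/3$, it finds an $\epsilon$-solution within $O(A^{7/3}\lambda^{-5/3}\log(1/\epsilon))$ evaluations of $F$.*

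(ii) *The deterministic iteration $x\mapsto x+\frac\lambda{2A^3}v(x)$ finds an $\epsilon$-solution within $O(A^3\lambda^{-2}\log(1/\epsilon))$ evaluations.*

*For fixed $a/L$ and $b/L$, these bounds are $O(\kappa^{5/3}\log(1/\epsilon))$ and $O(\kappa^2\log(1/\epsilon))$, uniformly in $n$ and $P$.*

**Proof.** (i) Condition on $x_k$. Put $\bar r=r(x_k)$, let $X$ be the trajectory of $v$ from $x_k$, and let $\Delta_i=z_i-X(ih)$. Then $\Delta_0=0$ and $\Delta_{i+1}=\Delta_i+D_i+N_i$, where
$$D_i=h\,v\big(z_i+U_ihv(z_i)\big)-h\,v\big(X(ih+U_ih)\big),$$
$$N_i=h\,v\big(X(ih+U_ih)\big)-\int_{ih}^{(i+1)h}v(X(t))\,dt.$$
The vectors $N_i$ are independent and have mean zero. By (3.3), $\|N_i\|\le\bar r/M^2$. So every partial sum of the $N_i$ has expected norm at most $\bar rM^{-3/2}$. By (3.4) and $Ah=1/M$,
$$\|D_i\|\le\frac1M\Big(2\|\Delta_i\|+\frac{\bar r}{2M^2}\Big).$$
Therefore, for $j\le M$,
$$\mathbb E\|\Delta_j\|\le\frac2M\sum_{i<j}\mathbb E\|\Delta_i\|+\frac32\bar rM^{-3/2}.$$
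Induction on $j$ gives $\mathbb E\|\Delta_M\|\le\frac32(1+2/M)^M\bar rM^{-3/2}\le12\bar rM^{-3/2}$. By (3.2) and the choice of $M$,
$$\mathbb E\,r(x_{k+1})\le\mathbb E\,r(z_M)\le\big(\exp(-\lambda/A)+12AM^{-3/2}\big)\bar r\le\Big(1-\frac\lambda{4A}\Big)\bar r.$$
By Markov's inequality, $\lceil(4A/\lambda)\log(3/\epsilon)\rceil$ iterations suffice. Each uses at most $2M+1$ evaluations.

(ii) With $\tau=\lambda/(2A^3)$, inequalities (3.2) and (3.4) give
$$r(x+\tau v(x))\le\Big(1-\frac{\lambda\tau}2+\frac{A^3\tau^2}2\Big)r(x)=\Big(1-\frac{\lambda^2}{8A^3}\Big)r(x).$$

For the last assertion, $A$ and $\lambda\kappa$ depend only on $a/L$ and $b/L$. $\square$

## 5 Lower bound for randomized methods

From now on $P$ is the whole space and $x_0=0$. The letters $c$ and $C$ denote positive absolute constants, which may change from line to line unless they carry a subscript. We count the output of a method as its last query. By Theorem 3.1(ii), it is enough to construct stable pairs for which queries to $(v,r)$ do not locate a point where $r$ is small.

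### A scaling construction

The first lemma supplies the factor $\log(1/\epsilon)$ in both lower bounds. Let $(v^i,r^i)$, $1\le i\le I$, be $(A,\lambda)$-stable pairs with $r^i(0)\le1$. Fix $c_1\in(0,1]$ and put $\delta_i=(c_1/5)^i$. Write a point of the product space as $x=(\delta_1x^1,\dots,\delta_Ix^I)$, and define
$$r(x)=\Big(\sum_i\delta_i^2r^i(x^i)^2\Big)^{1/2},\qquad v(x)=\big(\delta_i\zeta_i(x)v^i(x^i)\big)_{i=1}^I,\tag{5.1}$$
where
$$\zeta_i(x)=\max\big\{\operatorname{sat}(r^i(x^i)-1),\ \operatorname{sat}(5-r(x)/\delta_i)\big\}.$$
We say that $x$ *probes* the $i$th pair if $r(x)<5\delta_i$.

**Lemma 5.1** (i) *The pair (5.1) is $(5A^2,\lambda/2)$-stable.*

(ii) *Its value at $x$ is determined by all the numbers $r^i(x^i)$, together with the vectors $v^i(x^i)$ for those $i$ such that $r^i(x^i)>1$ or $x$ probes the $i$th pair.*

(iii) *Let $T$ be a positive integer, and let $x_1,\dots,x_N$ be points with $N\le IT$. Suppose that $r^i(x_q^i)\ge c_1$ whenever fewer than $T$ of $x_1,\dots,x_{q-1}$ probe the $i$th pair. Then $r(x_q)>\delta_Ir(0)$ for every $q$.*

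**Proof.** (i) The function $r$ is Lipschitz with modulus $A$, and $\|v\|\le Ar$. If $\zeta_i<1$, then $r^i<2$ and $\delta_i<r/4$. Summing a geometric series, these indices contribute at most $r^2/2$ to $r^2$. Hence, almost everywhere,
$$r\nabla r^Tv=\sum_i\delta_i^2\zeta_ir^i(\nabla r^i)^Tv^i\le-\lambda r^2/2.$$

The Jacobian of $v$ consists of the diagonal blocks $\zeta_i\nabla v^i$ and the terms $\delta_iv^i\nabla\zeta_i^T$. At almost every point where $\nabla\zeta_i\ne0$, we have $\|v^i\|\le2A$, and one of two cases occurs. In the first case, $\delta_i\nabla\zeta_i$ equals $\nabla r^i$ in the $i$th block and vanishes elsewhere. These terms form a block diagonal matrix of norm at most $2A^2$. In the second case, $\delta_i\nabla\zeta_i=-\nabla r$ and $4\delta_i<r<5\delta_i$, which happens for at most one $i$. So $\|\nabla v\|\le A+2A^2+2A^2\le5A^2$.

(ii) For every other index $i$ we have $\zeta_i(x)=0$.

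(iii) If fewer than $T$ earlier points probe the $i$th pair, then $r(x_q)\ge c_1\delta_i=5\delta_{i+1}$. So the first probe of pair $i+1$ comes after the $T$th probe of pair $i$. By induction, the $T$th probe of pair $I$ has index at least $IT$. Thus $r(x_q)\ge c_1\delta_I$ for all $q\le N$, while $r(0)\le2\delta_1<c_1$. $\square$

**Note.** For $\epsilon\le c_1/5$, we take $I$ to be the largest integer with $\delta_I\ge\epsilon$. Then
$$I\ge\frac{\log(1/\epsilon)}{2\log(5/c_1)}.\tag{5.2}$$
If in addition
$$\kappa\ge200A^4/\lambda,\tag{5.3}$$
then (3.6) turns (5.1) into a map in $\mathcal F(L,\mu)$. None of the points in Lemma 5.1(iii) gives an $\epsilon$-solution for this map.

### A periodically forced pair

Fix an integer $k\ge2$ and put
$$J=k^3,\qquad m=k^2,\qquad h=1/m.$$
We construct a periodically forced linear system with $J$ blocks. Each block is forced in $m$ unknown directions, and a query reveals at most one direction. The function $r$ will measure the sum over the blocks of the errors from the periodic orbit. An unweighted sum would have Lipschitz modulus $\sqrt J$. To avoid this factor, the flow contracts each block before forcing it and expands it afterwards.

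For $1\le j\le J$ define
$$\beta_j(t)=\Big(\frac1J+\frac1{q(t-j)}\Big)^{1/2},\qquad q(t)=1+J^2\sin^2\frac{\pi t}J,\qquad\alpha_j=-\frac{\beta_j'}{\beta_j}.$$
We have $|q'|\le\pi q$, $|q''|\le2\pi^2$ and $1+4\,d(t,J\mathbb Z)^2\le q(t)\le1+\pi^2t^2$. It follows that
$$\beta_j\ge J^{-1/2},\quad\ \sum_j\beta_j^2\le C,\quad\ |\alpha_j|+|\alpha_j'|\le C,\quad\ \beta_j\ge\tfrac14\ \text{ on }[j,j+1]+J\mathbb Z.\tag{5.4}$$

Let $G_j\in\mathbb R^{d\times m}$ have orthonormal columns $g_{j1},\dots,g_{jm}$. The $Jm=k^5$ *cells*
$$K_{jl}=[\,j+(l-1)h,\ j+lh\,)+J\mathbb Z$$
partition $\mathbb R$. Let $\omega(t)=d(t,h\mathbb Z)$. Put $\phi_j(t)=\omega(t)g_{jl}$ on $K_{jl}$, and $\phi_j=0$ on the cells with a different first index. The periodic solution of $\xi_j'=-\xi_j/J+\phi_j$ is
$$\xi_j(t)=\int_{-\infty}^t\exp\big((s-t)/J\big)\phi_j(s)\,ds=G_j\nu_j(t).$$
Here $\nu_j(t)\in\mathbb R^m$ does not depend on $G_j$. Over any interval of length $J$, the integral of $\omega$ on a given cell is $h^2/4$. Hence
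$$\text{every entry of }\nu_j(t)\text{ lies in }[h^2/11,\ h^2/2],\qquad\text{and so}\quad\|\xi_j\|\le\frac1{2J}.\tag{5.5}$$

For $x=(t,e)=(t,e_1,\dots,e_J)\in\mathbb R\times(\mathbb R^d)^J$, define
$$\sigma(x)=\sum_j\|\beta_j(t)e_j-\xi_j(t)\|,\qquad u(x)=\Big(1,\ \big((\alpha_j-1/J)e_j+\phi_j/\beta_j\big)_{j=1}^J\Big).$$
Let $z_j(x)$ be $e_j$ minus its projection onto the ball with center $0$ and radius $R_j(t)=1/(J\beta_j(t))$. Put $z=(z_1,\dots,z_J)$ and $f=(0,-z)$.

Since $\sum_jR_j^2\le1$ and $R_j'=\alpha_jR_j$, the map $z$ is Lipschitz with modulus $C$, and $\|e\|\le\|z\|+1$. By (5.4) and (5.5), $\sigma$ and $\|u\|$ are at most $C(1+\|z\|)$. We can therefore fix absolute constants $C_0,C_1\ge1$ such that
$$\sigma<C_0\ \text{ on }\{\|z\|\le1\},\qquad(\nabla\|z\|)^Tu\le C_1\|z\|\ \text{ a.e. on }\{\|z\|>1\}.\tag{5.6}$$
Finally, define
$$r=\frac1{2C_0}\Big(\min\{\sigma,C_0\}+(\|z\|-1)_+-\frac1{88}\Big)_+,\qquad v=\min\{r,1\}\big(\operatorname{sat}(2-2r)\,u+(C_1+1)f\big).\tag{5.7}$$

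**Lemma 5.2** *The pair (5.7) is $(C,c/J)$-stable, and $r(0)\le1$. Where $r>1$, the field $v$ does not depend on $G_1,\dots,G_J$. If $\sigma(x)\ge1/44$, then $r(x)\ge1/(176C_0)$.*

**Proof.** Only stability needs proof; the other statements follow from (5.5) and (5.7).

By (5.4) and (5.5), almost everywhere $\|\nabla_e\sigma\|\le C$ and
$$|\partial_t\sigma|\le\sum_j|\alpha_j|\beta_j\|e_j\|+\sum_j\|\xi_j'\|\le C(1+\sigma).$$
Thus $\min\{\sigma,C_0\}$ and $r$ are Lipschitz with modulus $C$. Also $\|z\|\le2C_0r+2$. So on $\{r\le1\}$ the vector $e$ is bounded by $C$, and so are $u$, $f$ and their Jacobians. On $\{r\ge1\}$ we have $v=(C_1+1)f$. Hence $v$ is Lipschitz with modulus $C$, and $\|v\|\le Cr$.

The derivative of $\beta_je_j-\xi_j$ along $u$ is $-(\beta_je_j-\xi_j)/J$. If $z_j\ne0$, then $z_j$ is a positive multiple of $e_j$ and $\beta_j\|e_j\|>\|\xi_j\|$. Therefore, almost everywhere,
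$$\nabla\sigma^Tu=-\sigma/J,\qquad\nabla\sigma^Tf\le0,\qquad(\nabla\|z\|)^Tf=-\|z\|.$$
Put $\bar v=\operatorname{sat}(2-2r)u+(C_1+1)f$. At almost every point with $r>0$, one of two cases holds.

(1°) $\|z\|>1$. Then (5.6) gives $2C_0\nabla r^T\bar v\le-\|z\|\le-c(1+r)$.

(2°) $\|z\|<1$. Then $\sigma<C_0$, $r<1/2$ and $\sigma=2C_0r+1/88$. So $2C_0\nabla r^T\bar v\le-\sigma/J\le-c(1+r)/J$.

Multiplying by $\min\{r,1\}$ gives $\nabla r^Tv\le-cr/J$ in both cases. $\square$

**Theorem 5.1** *There are absolute constants $c,\epsilon_0,\kappa_0>0$ with the following property. Let $0<a<b$, $\kappa=L/\mu\ge\kappa_0$ and $0<\epsilon\le\epsilon_0$. Then there is a dimension $n$, polynomially bounded in $\kappa$ and $\log(1/\epsilon)$, for which the following holds on $P=\mathbb R^n$. For every randomized derivative-free method that makes at most*
$$c\,\kappa^{5/3}\log(1/\epsilon)$$
*evaluations, there is $F\in\mathcal F(L,\mu)$ on which the method finds an $\epsilon$-solution with probability at most $1/5$.*

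**Proof.** Take $c_1=1/(176C_0)$ and $\epsilon_0=c_1/5$, and choose $I$ as in the Note. Let $k$ be the largest integer for which the parameters in Lemma 5.2 satisfy (5.3). Then $k\ge2$ and $k\ge c\kappa^{1/3}$ if $\kappa_0$ is large. Set
$$T=\lfloor k^5/2\rfloor,\qquad N=IT,\qquad d=2N+20NIJm.$$
Apply (5.1) to $I$ pairs of the form (5.7). Choose the $IJ$ matrices $G_j^i$ independently and uniformly among the matrices with orthonormal columns. By (5.2) and averaging over the seed, it suffices to show that a deterministic method with $N$ queries succeeds with probability at most $1/5$.

We give the method a stronger oracle. At a query with $x^i=(t^i,e_1^i,\dots,e_J^i)$, it first discloses $(G_j^i)^Te_j^i$ for all $i$ and $j$. These data determine every $r^i(x^i)$, because
$$\|\beta_je_j-\xi_j\|^2=\beta_j^2\|e_j\|^2-2\beta_j\nu_j^TG_j^Te_j+\|\nu_j\|^2.$$
For each probed pair, it then discloses the column that belongs to the cell containing $t^i$. By Lemmas 5.1(ii) and 5.2, this determines the value of (5.1).

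*Undisclosed columns stay nearly orthogonal to the queries.* For each matrix $G=G_j^i$, let $V$ be the span of its disclosed columns and of the vectors $e_j^i$ queried so far. Let $\Pi_V$ be the orthogonal projection onto $V$. We have $\dim V\le2N$.

Conditionally on the history, the law of $G$ is invariant under the orthogonal maps that fix $V$ pointwise. This holds initially. Conditioning on $G^Te$, where $e$ is determined by the history, preserves invariance under the subgroup that also fixes $e$. Conditioning on a column preserves invariance under the subgroup that also fixes that column. Disclosures about the other matrices have no effect, since the matrices remain conditionally independent.

Let $\Psi$ be the sum of $\|\Pi_Vg\|^2$ over all the matrices and all their undisclosed columns $g$. The contribution of $G$ equals the squared Frobenius norm of $\Pi_VG$ minus the number of its disclosed columns. Disclosing a new column adds at most one dimension to $V$, so it raises this squared norm by at most $1$. Hence it does not increase $\Psi$.

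A query adds at most one unit direction $\eta\perp V$, determined by the history. This raises $\Psi$ by $\|G^T\eta\|^2$. By invariance, the conditional expectation of that increase is at most $m/(d-2N)$. The expected sum of all increases is thus at most $NIJm/(d-2N)=1/20$. By Markov's inequality, with probability at least $4/5$,
$$\Psi\le1/4\quad\text{throughout the run}.\tag{5.8}$$

*A pair with fewer than $T$ probes has a large residual.* Assume (5.8). Consider a query before which the $i$th pair has been probed fewer than $T$ times, and omit the index $i$. Let $n_j$ be the number of previously disclosed columns of $G_j$. Let $\widetilde G_j$ consist of the remaining columns, and let $\widetilde\nu_j$ consist of the corresponding entries of $\nu_j(t)$.

After the first disclosure for this query, $e_j\in V$. By (5.8), the operator norm of $\Pi_V\widetilde G_j$ is at most $1/2$. Using (5.5), we obtain
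$$\|\beta_je_j-\xi_j\|\ge\|\Pi_{V^\perp}\widetilde G_j\widetilde\nu_j\|\ge\tfrac12\|\widetilde\nu_j\|\ge\frac{h^2}{22}\sqrt{m-n_j}\ge\frac1{22J}\Big(1-\frac{n_j}m\Big).$$
Since $\sum_jn_j\le Jm/2$, summing over $j$ gives $\sigma\ge1/44$. By Lemma 5.2, $r^i(x^i)\ge c_1$.

The hypothesis of Lemma 5.1(iii) therefore holds on the event (5.8). On that event no query is an $\epsilon$-solution. $\square$

## 6 Lower bound for deterministic methods

Against a deterministic method, the direction in which $r$ decreases can be hidden between the queries. The difficulty is that the method may later fill a gap between two old queries. Inequality (3.1) must then hold across the gap, although the old values of $r$ can no longer be changed. We deal with this by a hierarchy of corrections, each of which vanishes at all earlier queries.

Fix integers $s,m\ge2$ and put
$$\Gamma=8sm,\qquad h=\Gamma^{-m/2},\qquad\omega(t)=d(t,h\mathbb Z).$$
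A *window of level* $\ell\ge0$ is an interval $[j\Gamma^\ell h,(j+1)\Gamma^\ell h)$ with $j\in\mathbb Z$. In this section, *cells* are the windows of level $0$. Each window of level $\ell+1$ is the *parent* of $\Gamma$ *children* of level $\ell$.

A finite family $\mathcal W$ of windows is *sparse* if its members have level less than $m$ and no window has more than $s$ children in $\mathcal W$.

Suppose that we are given a sparse family $\mathcal W$ and orthonormal vectors $g_W\in\mathbb R^d$, indexed by $W\in\mathcal W\cup\{\infty\}$. Suppose also that each cell has an *owner*, which is either $\infty$ or a member of $\mathcal W$ containing the cell. Let $o(t)$ be the owner of the cell containing $t$.

For $W\in\mathcal W$ of level $\ell$, put
$$B_W=\frac{\Gamma^\ell h^2}4,\qquad\pi_W(t)=\int_{\{\tau\le t:\ o(\tau)=W\}}\omega(\tau)\,d\tau,\qquad\vartheta_W(t)=\Big(1-\frac{d(t,W)}{\Gamma^{\ell+1}h}\Big)_+,$$
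and, for $(t,e)\in\mathbb R\times\mathbb R^d$,
$$r_W(t,e)=\vartheta_W(t)\Big[B_W\operatorname{sat}\Big(\frac{\pi_W(t)-g_W^Te}{B_W}\Big)-\pi_W(t)\Big].\tag{6.1}$$
Since $0\le\pi_W\le B_W$, the bracket has absolute value at most $B_W$, and
$$g_W^Te=0\quad\Longrightarrow\quad r_W(t,e)=0.\tag{6.2}$$
With $\chi(t)=\int_0^t(\omega-h/4)$ and $u(t)=(1,\omega(t)g_{o(t)})$, define
$$r=\Big(\frac12-g_\infty^Te+\chi(t)+\sum_{W\in\mathcal W}r_W\Big)_+,\qquad v=\min\{r,1\}\,u+(r-1)_+\,(0,g_\infty).\tag{6.3}$$

**Lemma 6.1** *The pair (6.3) is $(C\sqrt{sm},\,h/8)$-stable. If $g_\infty^Te=0$, then $1/4\le r(t,e)\le3/4$.*

**Proof.** Fix $t$ and $\ell$. The windows of level $\ell$ with $\vartheta_W(t)>0$ have at most three different parents. So at most $3s$ of them belong to $\mathcal W$. Consequently
$$\sum_W|r_W|\le3s\sum_{\ell<m}\frac{\Gamma^\ell h^2}4\le\frac{3s}{2\Gamma}\le\frac18.$$
The function $\chi$ is $h$-periodic and $|\chi|\le h^2/4\le1/8$. This proves the second assertion.

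At almost every point with $r>0$, differentiate $r$ along $u$. The quantity $\pi_W(t)-g_W^Te$ has derivative zero. Each cell has exactly one owner, so the term $-g_\infty^Te$ and the brackets in (6.1) together contribute $-\omega(t)$. Here we used $\vartheta_W=1$ on $W$. The function $\chi$ contributes $\omega(t)-h/4$. The derivatives of the factors $\vartheta_W$ contribute at most
$$\sum_W|\vartheta_W'|B_W\le3sm\cdot\frac h{4\Gamma}\le\frac h8.$$
Thus $\nabla r^Tu\le-h/8$. The derivative of $r$ along $(0,g_\infty)$ is $-1$, so
$$\nabla r^Tv\le-\frac h8\min\{r,1\}-(r-1)_+\le-\frac h8\,r.$$

The same estimates give $|\partial_tr|\le1$, and orthonormality gives $\|\nabla_er\|^2\le1+3sm$. The map $u$ is Lipschitz with modulus $1$, and $\|u\|\le2$. Hence $r$ and $v$ are Lipschitz with modulus $C\sqrt{sm}$, and $\|v\|\le2r$. $\square$

**Theorem 6.1** *There are absolute constants $C,\kappa_0>0$ with the following property. Let $0<a<b$, $\kappa=L/\mu\ge\kappa_0$ and $0<\epsilon\le1/20$. Then there is a dimension $n$, polynomially bounded in $\kappa$ and $\log(1/\epsilon)$, for which the following holds on $P=\mathbb R^n$. Every deterministic derivative-free method that finds an $\epsilon$-solution for all $F\in\mathcal F(L,\mu)$ needs at least*
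$$\kappa^2\exp\big(-C\sqrt{\log\kappa\,\log\log\kappa}\,\big)\log(1/\epsilon)$$
*evaluations in the worst case.*

**Proof.** Take $c_1=1/4$ and choose $I$ as in the Note. The integers $s$ and $m$ are chosen at the end. Put
$$T=s^m,\qquad N=IT,\qquad d=N+T+1.$$
We answer $N$ queries while constructing $I$ pairs of the form (6.3), combined by (5.1).

*The answers.* Each pair starts *unfinished*, with $\mathcal W$ empty and no owners. Whenever we choose a vector $g_W$ or $g_\infty$ for a pair, we take a unit vector orthogonal to its previously chosen vectors. We also take it orthogonal to that pair's $e$-components of all queries so far, including the current one. The dimension $d$ allows this.

Finished pairs are evaluated by (6.3). For an unfinished pair, we compute $r^i$ from (6.3) using the current family $\mathcal W$ and $g_\infty^Te=0$. These numbers determine which pairs are probed.

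Suppose that an unfinished pair is probed at $(t,e)$, and that the cell containing $t$ has no owner. Let $W$ be the smallest window containing $t$ whose parent has fewer than $s$ children in $\mathcal W$. We add $W$ to $\mathcal W$, choose $g_W$, and make $W$ the owner of every cell in $W$ that has none. The window $W$ is new, because all cells of an earlier member already have owners.

Thus $o(t)$ is defined at every probe of an unfinished pair, and we answer $v^i=r^i\,(1,\omega(t)g_{o(t)})$.

After its $T$th probe, or after the last query, we *finish* the pair. This means choosing $g_\infty$ and assigning all remaining cells to $\infty$.

*The families are sparse.* By the insertion rule, no window acquires more than $s$ children in $\mathcal W$. A window of positive level is inserted only when it already has $s$ children in $\mathcal W$. By induction, inserting a window of level $\ell\ge1$ requires at least $s^\ell$ earlier insertions. Each pair has at most $T=s^m$ insertions in total, so all levels are less than $m$.

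*The answers are consistent.* Owners never change, so $\pi_W$ is fixed when $W$ is inserted. Consider a query made while a pair is unfinished. Its $e$-component is orthogonal to $g_\infty$, and to every $g_W$ chosen at that query or later. By (6.2), the value of $r^i$ that we computed is the value for the final pair.

By Lemma 6.1, this value lies in $[1/4,3/4]$. So any vector $v^i$ that we returned is also correct. By Lemma 5.1(ii), no other value of $v^i$ is needed. Lemma 6.1 also gives $r^i(0)\le1$. Lemma 5.1(iii) now shows that none of the $N$ queries is an $\epsilon$-solution.

*The parameters.* By Lemma 6.1, condition (5.3) holds if
$$C_2\,m^4(8m)^m\,s^{m+4}\le\kappa^2\tag{6.4}$$
for a suitable absolute constant $C_2$. Take $m=\lceil\sqrt{\log\kappa/\log\log\kappa}\,\rceil$, and let $s$ be the largest integer satisfying (6.4). Both are at least $2$ when $\kappa_0$ is large. Since (6.4) fails for $2s$,
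$$\log T=m\log s\ge\frac m{m+4}\big(2\log\kappa-Cm\log m\big)-m\log2\ge2\log\kappa-C\sqrt{\log\kappa\,\log\log\kappa}.$$
Together with (5.2), this completes the proof. $\square$

**Remark 6.1** (a). For fixed $a/L$ and $b/L$, Theorems 4.1 and 5.1 match up to a constant factor. Theorems 4.1 and 6.1 determine the deterministic exponent, but leave a factor $\exp(O(\sqrt{\log\kappa\log\log\kappa}))$ between the two bounds.

(b). The proof of Theorem 4.1 uses only Definition 3.1. It therefore applies to any other merit function and descent direction that form a stable pair.

(c). The lower bounds concern methods that use values of $F$, in dimensions that grow with $\kappa$. They say nothing about methods with Jacobian access. The hard maps have unbounded solution sets, so the bounds also do not cover the subclass of coercive maps.

(d). The lower bounds are for (1.3), not for the stronger cone condition of [11]. When $P=\mathbb R^n$, that cone contains a half-space, and the condition forces $F$ to be monotone. We do not determine the exact complexity under the cone condition for general $P$.

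## References

[1] Bakhvalov, N.S.: On the approximate calculation of multiple integrals (in Russian). *Vestnik Moskov. Univ. Ser. Mat. Mekh. Astron. Fiz. Khim.* **4**, 3–18 (1959).

[2] Carmon, Y., Duchi, J.C., Hinder, O., Sidford, A.: Lower bounds for finding stationary points I. *Math. Program.* **184**, 71–120 (2020).

[3] Clarke, F.H.: *Optimization and Nonsmooth Analysis*. Wiley, New York, 1983.

[4] Daun, T.: On the randomized solution of initial value problems. *J. Complexity* **27**, 300–311 (2011).

[5] Ding, Y., Yuan, Y.: Exponential deterministic query complexity of Goldstein stationarity. arXiv:2609.38082 (2026).

[6] Facchinei, F., Pang, J.S.: *Finite-Dimensional Variational Inequalities and Complementarity Problems*. Springer, New York, 2003.

[7] Heinrich, S., Milla, B.: The randomized complexity of initial value problems. *J. Complexity* **24**, 77–88 (2008).

[8] Jordan, M.I., Kornowski, G., Lin, T., Shamir, O., Zampetakis, M.: Deterministic nonsmooth nonconvex optimization. *Conference on Learning Theory* (2023).

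[9] Kornowski, G.: The exponential price of determinism in nonsmooth nonconvex optimization. arXiv:2609.23837 (2026).

[10] Kruse, R., Wu, Y.: Error analysis of randomized Runge–Kutta methods for differential equations with time-irregular coefficients. *Comput. Methods Appl. Math.* **17**, 479–498 (2017).

[11] Li, G., Ng, K.F.: Error bounds of generalized D-gap functions for nonsmooth and nonmonotone variational inequality problems. *SIAM J. Optim.* **20**, 667–690 (2009).

[12] Li, M.H., Meng, K.W., Yang, X.Q.: Kurdyka–Łojasiewicz inequality and error bounds of D-gap functions for nonsmooth and nonmonotone variational inequality problems. arXiv:2212.02759 (2022).

[13] Nemirovsky, A.S., Yudin, D.B.: *Problem Complexity and Method Efficiency in Optimization*. Wiley, New York, 1983.

[14] Peng, J.M.: Equivalence of variational inequality problems to unconstrained minimization. *Math. Program.* **78**, 347–355 (1997).

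[15] Shen, R., Lee, Y.T.: The randomized midpoint method for log-concave sampling. *Advances in Neural Information Processing Systems* **32** (2019).

[16] Tseng, P.: On linear convergence of iterative methods for the variational inequality problem. *J. Comput. Appl. Math.* **60**, 237–252 (1995).

[17] Woodworth, B., Srebro, N.: Lower bound for randomized first order convex optimization. arXiv:1709.03594 (2017).

[18] Yamashita, N., Taji, K., Fukushima, M.: Unconstrained optimization reformulations of variational inequality problems. *J. Optim. Theory Appl.* **92**, 439–456 (1997).

[19] Yue, P., Fang, C., Lin, Z.: On the lower bound of minimizing Polyak–Łojasiewicz functions. *Conference on Learning Theory* (2023).

[20] Zhang, J., Hong, M., Zhang, S.: On lower iteration complexity bounds for the convex concave saddle point problems. *Math. Program.* **194**, 901–935 (2022).
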